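\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\NN}{\mathcal N}
\newcommand{\VV}{\mathcal V}
\newcommand{\bu}{\mathbf u}
\newcommand{\bb}{\mathbf b}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\ran}{ran}

\title{Coarse spaces and end effects\\ for nearly incompressible laminates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We bound the size of the coarse space needed by a two-level Schwarz method for elasticity or Stokes flow in a flat isotropic laminate, in dimensions two and three. The $n$ layers have arbitrary thicknesses, shear moduli of contrast $\eta$, and arbitrary nonnegative second Lam\'e coefficients, infinite values included. For a laterally periodic slab, subdomains that cross the whole thickness and exact local solves, an explicit spline coarse space gives a condition number bounded by an absolute constant. Its dimension per subdomain is linear in $n$ and in the ratio of thickness to subdomain width, up to a factor polylogarithmic in $\eta$ and in the slenderness. This factor is absent when the Poisson ratios stay away from $1/2$. A similar bound holds for the local spaces of multiscale methods, with no lateral boundary condition. The same analysis gives a sharp form of Saint-Venant's principle: every static mode $e^{i\zeta x_1}U(z)$ satisfies $|\operatorname{Im}\zeta|\ge c\,|\operatorname{Re}\zeta|/\log(e\eta)$, and some incompressible laminates attain this order.
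\end{abstract}

\section{Introduction}

Layered media with an incompressibility constraint occur in rubber bearings, sandwich structures, ice sheets and the Earth's mantle. They lead to saddle point problems whose coefficients vary over many orders of magnitude.

Adaptive domain decomposition (DD) methods control the condition number by solving local eigenvalue problems, see \cite{GE,GenEO}, and are used at large scale on laminated composites \cite{Butler}. Nataf and Tournier \cite{NT} extended them to saddle point problems, with one coarse space for the displacement and one for the pressure, and tested the method on a beam made of steel and rubber layers. These methods are scalable only if the coarse spaces are small. In \cite{NT} this is an assumption on the first space and a numerical observation on the second.

A priori bounds on the dimension are known in two situations. For a fixed set of inclusions, one counts the modes carried by each of them \cite{GE,CJW}, with constants that depend on their shapes. For general coefficients, the estimates of \cite{BL,MSD} grow like a power of the contrast. Robustness in the bulk modulus is obtained from a local decomposition of the divergence-free fields \cite{Sch,FMSW}. The extension to several independent penalties in \cite{Bha} concerns a fixed discretization. For layered problems it is natural to coarsen only along the layers. This is analysed for scalar tensor product problems in \cite{BH} and applied to ice sheets in \cite{Tum}.

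In mechanics, the corresponding question is how far a disturbance travels along the layers. It is governed by the Papkovich--Fadle eigenvalues. Computations for sandwich strips show that these can be very small \cite{CH,Hor}. We know of no estimate on their argument, or on coarse dimensions, that covers arbitrary incompressible layerings with better than power dependence on the contrast.

Compared with these works, we allow any number of flat isotropic layers, with any thicknesses, and the contrast enters only through its logarithm. The system is the one of \cite{NT},
\[
\begin{pmatrix}\mathsf A&\mathsf B^T\\ \mathsf B&-\mathsf C\end{pmatrix},
\]
where $\mathsf A$ is the shear energy, $\mathsf B$ is minus the divergence and $\mathsf C=1/\lambda$ may vanish. We eliminate the pressure and work at the continuous level, with subdomains that cross the whole thickness. The block $\mathsf A$ turns out to behave equally well for all layerings. The constraint changes this: some incompressible laminates carry static waves that oscillate about $\log\eta$ times before decaying. We prove that nothing worse can happen.

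The results are stated in \S~\ref{sec:setting}. In \S~\ref{sec:cont} we continue a displacement profile from one frequency to nearby complex ones, keeping its energy and its divergence under control. This is the main step. In \S~\ref{sec:dd} we study the one-level method and the coarse space, and in \S~\ref{sec:recap} we assemble the estimates. The lower bounds are in \S~\ref{sec:tests}.

The continuation is nonlinear and starts from the map $w\mapsto w|w|^{t-1}$. This map is classical in complex interpolation and in the stability theory of Hodge decompositions \cite{RW,IS}. We also borrow Whitney's averaging, Ingham's products \cite{Ing}, the aliasing argument of Strang and Fix \cite{SF}, and localization by iteration as in \cite{KY}.

\section{Setting and results}\label{sec:setting}

Let $d\in\{2,3\}$. Points are written $(x,z)$ with $x\in\R^{d-1}$ and $0<z<T$. Displacements $u=(\bu,w)$ are complex valued, and $w$ is the component across the layers. The letters $c,C$ denote positive absolute constants.

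\begin{assumption}[laminate]\label{as:lam}
The Lam\'e coefficients are measurable functions of $z$ alone, with
\[
1\le\mu\le\eta,\qquad 0\le\lambda\le\infty .
\]
Each of the faces $z=0$ and $z=T$ is either clamped or free.
\end{assumption}

The laminate \emph{has $n$ layers} if $\mu$ and $\lambda$ are constant on each interval of a partition of $(0,T)$ into $n$ intervals. The energy is
\[
\|u\|^2=a(u,u)=\int 2\mu|\varepsilon(u)|^2+\lambda|\dv u|^2 .
\]
Where $\lambda=\infty$, the last term is replaced by the constraint $\dv u=0$. A field is \emph{admissible} if it is in $H^1$, vanishes on the clamped faces and has finite energy. We write $\|u\|_\omega^2$ for the energy in the column $\omega\times(0,T)$.

\subsection{The two-level preconditioner}

Let $V$ be the space of admissible fields that are $L$-periodic in $x$, taken modulo constants if both faces are free. Let $L/H\ge4$ be an integer. We cut the period into $N$ cubes $\omega_i$ of side $H$ and denote by $\Omega_i$ the concentric cubes of side $3H$. The local space $V_i\subset V$ consists of the fields that vanish for $x\notin\Omega_i$.

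Suppose that the laminate has $n$ layers. Set
\[
\ell:=3+\log\big(\eta(1+H/T)\big)\ \text{ in general},\qquad \ell:=3\ \text{ if }\lambda\equiv0,
\]
and, for a large absolute constant $C_0$,
\[
\boxed{\ p:=\lceil C_0\ell\rceil,\qquad K:=\lceil p\log p\rceil,\qquad h:=H/K\ }.
\]
We split the layers into at most $n+T/h$ intervals of length at most $h$. The coarse space $V_0$ consists of the fields of $V$ whose components are tensor product splines:
\begin{itemize}
\item of degree $p$ and class $C^{p-3}$ in each $x_j$, on the uniform grid of step $h$;
\item continuous and cubic in $z$ on each of the above intervals.
\end{itemize}
The B-splines involved have width at most $(p+1)h\le H$. If $\lambda$ is finite they span $V_0$. Otherwise $V_0$ is the subspace of their span defined by the constraint. Let $P_i$ be the $a$-orthogonal projection on $V_i$. The two-level additive Schwarz operator is $\sum_{i=0}^NP_i$.

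\begin{theorem}\label{th:schwarz}
For every laminate with $n$ layers and every $u\in V$,
\[
c\,\|u\|^2\le\sum_{i=0}^N\|P_iu\|^2\le(1+3^{d-1})\,\|u\|^2 ,
\]
and
\[
\boxed{\ \dim V_0\le C\,K^{d-1}\,(n+KT/H)\,N\ }.
\]
\end{theorem}

\begin{remark}\label{rk:equiv}
The lower bound is equivalent to a stable decomposition. It therefore holds with the constant $c/\Lambda$, and the same spaces, for any form between $a$ and $\Lambda a$. This covers bounded anisotropy and bounded variations of the moduli along the layers. In particular, if $\lambda\le\Lambda\mu$, the spaces built for $\lambda\equiv0$ give a condition number at most $C(1+\Lambda)$ with $C(n+T/H)$ coarse vectors per subdomain, for every contrast.
\end{remark}

The factor $n$ cannot be removed, see Proposition~\ref{pr:n}.

\subsection{Local approximation spaces}

The next result involves no periodicity, so it applies to a laminated column inside any structure. Let $\omega\subset\omega^*$ be concentric cubes of sides $D$ and $4D$. An admissible field $u$ on $\omega^*\times(0,T)$ is \emph{in equilibrium} if $a(u,v)=0$ for all admissible $v$ that vanish near $\partial\omega^*\times(0,T)$.

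\begin{theorem}\label{th:local}
Consider a laminate with $n$ layers and let $0<\delta<1$. Set
\[
\ell_*:=3+\log\big(\eta\,(D/T+T/D)\big),\qquad J_*:=\big(\ell_*+\log(1/\delta)\big)\,\ell_*\log\ell_* .
\]
There is a space $W$ of dimension at most $CJ_*^{d-1}(n+J_*T/D)$ such that every field in equilibrium satisfies
\[
\inf_{v\in W}\|u-v\|_\omega\le\delta\,\|u\|_{\omega^*}.
\]
\end{theorem}

This bounds the number of eigenvalues above $\delta^2$ of the quotient $\|u\|^2_\omega/\|u\|^2_{\omega^*}$ on fields in equilibrium, which is the local eigenvalue problem of \cite{BL}.

\subsection{End effects}

A number $\zeta\in\mathbb C\setminus\{0\}$ is an \emph{eigenvalue} of the laminate if some nonzero plane strain field $e^{i\zeta x_1}U(z)$ is in equilibrium. The weak form is \eqref{eq:eig} below. Antiplane modes are left aside because their exponents are purely imaginary.

\begin{theorem}\label{th:sector}
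\textup{(i)} Under Assumption~\ref{as:lam}, every eigenvalue satisfies
\[
\boxed{\ |\operatorname{Im}\zeta|\ge\frac{c}{\log(e\eta)}\,|\operatorname{Re}\zeta|\ }.
\]
If $\lambda\le\Lambda\mu$, then also $|\operatorname{Im}\zeta|\ge c(1+\Lambda)^{-1/2}|\operatorname{Re}\zeta|$.

\textup{(ii)} Let the faces be both clamped or both free. For every large $\eta$ there is a laminate with $\lambda\equiv\infty$, contrast at most $\eta$ and $O(\log^3\eta)$ layers that has an eigenvalue with $|\zeta-1|\le C/\log\eta$.
\end{theorem}

\section{Continuation in the frequency}\label{sec:cont}

\subsection{Fourier form of the energy}

For a profile $U(z)=(\bu,w)$ and $\xi\in\R^{d-1}$, let $a_\xi(U)$ be the energy of $e^{i\xi\cdot x}U$ per unit area, and let $a_\xi(\cdot,\cdot)$ be the associated form. If $\xi\ne0$ we write
\[
\bu=i\,(\xi\,q+\xi^\perp s)/|\xi|^2 ,
\]
where $s$ is absent if $d=2$. Then $a_\xi(U)=E_{|\xi|^2}(q,s,w)$ with
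\begin{equation}\label{eq:E}
E_t(q,s,w):=\int\mu\Big(2|q|^2+2|w'|^2+|s|^2+\frac{|q'+tw|^2+|s'|^2}{t}\Big)+\lambda|w'-q|^2\,dz .
\end{equation}
Replacing $z$ by $|\xi|z$ and $(q,s)$ by $(q,s)/|\xi|$ normalizes a given frequency $\xi$ to length one. The energy at another frequency $\theta$ then becomes a fixed multiple of $E_t$ on $I=(0,|\xi|T)$, with $t=|\theta|^2/|\xi|^2$.

If $\lambda\equiv0$, the frequency can be changed by a linear substitution:
\begin{equation}\label{eq:comp}
E_t(tq,ts,w)\le(1+t)^2E_1(q,s,w),\qquad t>0 .
\end{equation}
This substitution does not preserve the constraint $w'=q$, and we need a replacement for it. The variable $s$ is harmless, so in the rest of this section $U=(q,w)$. For $t\in\mathbb C$ put
\[
\mathcal D_tU:=\big(\sqrt\mu\,q,\ \sqrt\mu\,w',\ \sqrt\mu\,(q'+tw),\ \sqrt\lambda\,(w'-q)\big),\qquad \NN_t(U):=\|\mathcal D_tU\|_{L^2(I)} .
\]
Let $\VV$ be the space of pairs in $H^1(I)^2$ that vanish at the clamped ends and have $\NN_1(U)<\infty$. This includes the condition $w'=q$ where $\lambda=\infty$.

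\begin{lemma}\label{le:korn}
If $|t|\ge1/4$, then $\|w\|_{L^2(I)}\le C(1+|I|^{-1})\,\NN_t(U)$.
\end{lemma}

\begin{proof}
Cut $I$ into intervals of length comparable to $\min(1,|I|)$. On each of them take a smooth bump $\chi$ of integral one. The identity $t\int w\chi=\int(q'+tw)\chi+\int q\chi'$ bounds a mean value of $w$. Poincar\'e's inequality bounds the rest.
\end{proof}

\subsection{An entire continuation}

\begin{lemma}\label{le:gauge}
For every $U\in\VV$ there is an entire function $t\mapsto U_t\in\VV$ with $U_1=U$ and
\[
\NN_t(U_t)\le C\,(e\eta)^{C|t-1|}\,\NN_1(U).
\]
\end{lemma}

\begin{proof}
Treating real and imaginary parts separately, we may assume that $U$ is real and $\NN_1(U)=1$. We write $\Theta$ for any bound of the form $C(e\eta)^{C|t-1|}$. In the first three steps we suppose that $|I|\le4\sqrt\eta$.

\paragraph{The power map.}
Let $\delta:=(\eta|I|)^{-1/2}$, $y:=(w^2+\delta^2)^{1/2}$ and $m:=\min y\ge\delta$. Since $\int|w'|\le|I|^{1/2}\le4\eta\delta$, we have $1\le y/m\le1+4\eta$. Define
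\[
\Phi:=w\,(y/m)^{t-1},\qquad \varphi_0:=(y/m)^{t-1}\Big(1+(t-1)\frac{w^2}{y^2}\Big).
\]
Then $\Phi'=\varphi_0w'$ and $t\Phi-\varphi_0w=(t-1)\Phi\,\delta^2/y^2$. Therefore
\begin{equation}\label{eq:phi0}
|\varphi_0|\le\Theta,\qquad |\varphi_0'|\le\Theta\,|w'|/y,\qquad |t\Phi-\varphi_0w|\le\Theta\,\delta .
\end{equation}
The pair $(\varphi_0q,\Phi)$ would answer the question except for the term $\varphi_0'q$ in the shear strain, which is too large where $|q|\gg y$. In that region we replace $\varphi_0$ by averages.

\paragraph{A partition of unity adapted to $U$.}
Put
\[
\rho:=(q^2+y^2)^{1/2},\qquad G:=|q|+|w'|+|q'+w|,\qquad \tau(z):=\int_0^zG/\rho .
\]
Writing $q'=(q'+w)-w$ gives $|(q^2)'|+|(y^2)'|\le2\rho G$. Hence
\[
|(\log\rho)'|\le\tau',\qquad |(q^2/\rho^2)'|\le2\tau' .
\]
The functions $\chi_k:=\max(0,1-|16\tau-k|)$, $k\in\Z$, form a finite partition of unity. Each point lies in at most two of the intervals $I_k:=\{\chi_k>0\}$. On $I_k$ the function $\tau$ varies by at most $1/8$, so $\rho$ varies by a bounded factor and $q^2/\rho^2$ varies by at most $1/4$.

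Call $k$ \emph{steep} if $q^2\ge\rho^2/2$ at some point of $I_k$, and \emph{flat} otherwise. If $k$ is flat, then $y\ge\rho/\sqrt2$ on $I_k$, and so $|\varphi_0'|\le\Theta\tau'$ there. If $k$ is steep, then $|q|\ge\rho/2$ on $I_k$. In that case $q$ has constant sign on $I_k$, $\tau'\ge1/2$, and $|I_k|\le1/4$. For steep $k$ set
\[
\alpha_k:=\frac{\int\chi_k\varphi_0\,q}{\int\chi_k\,q},\qquad r_k(z):=\int_0^z\chi_k(\alpha_k-\varphi_0)\,q .
\]
We have $|\alpha_k|\le\Theta$. The function $r_k$ vanishes outside $I_k$ and at both ends of $I$, and $|r_k|\le\Theta|q|$.

\paragraph{The continuation.}
Define
\[
\varphi:=\sum_{k\text{ flat}}\chi_k\varphi_0+\sum_{k\text{ steep}}\chi_k\alpha_k,\qquad r:=\sum_{k\text{ steep}}r_k,\qquad \boxed{\ q_t:=\varphi\,q,\quad w_t:=\Phi+r\ }.
\]
The pair $U_t=(q_t,w_t)$ is entire in $t$ and equals $U$ at $t=1$. It vanishes at any end of $I$ where $U$ does. We have $|\varphi|\le\Theta$ and $|\varphi'|\le\Theta\tau'$, hence $|\varphi'q|\le\Theta G$. The difference $\varphi-\varphi_0$ is supported in the steep intervals, where $|w|\le2|q|$. Since $r'=(\varphi-\varphi_0)q$,
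\begin{align*}
w_t'-q_t&=\varphi_0\,(w'-q),\\
q_t'+tw_t&=\varphi\,(q'+w)+\varphi'q+(\varphi_0-\varphi)\,w+t\,r+(t\Phi-\varphi_0w).
\end{align*}
Together with \eqref{eq:phi0}, this gives the pointwise bounds
\[
|w_t'-q_t|\le\Theta\,|w'-q|,\qquad |q_t|+|w_t'|+|q_t'+tw_t|\le\Theta\,(G+\delta).
\]
Since $\int\mu G^2\le3$ and $\int\mu\delta^2\le1$, we obtain $\NN_t(U_t)\le\Theta$.

\paragraph{Long intervals.}
If $|I|>4\sqrt\eta$, take a smooth partition of unity $(\psi_j)$ on $I$, supported in intervals of length at most $4\sqrt\eta$ with bounded overlap, and with $|\psi_j'|+|\psi_j''|\le C\eta^{-1/2}$. The pairs
\[
U_j=(q_j,w_j):=(\psi_jq+\psi_j'w,\ \psi_jw)
\]
add up to $U$ and satisfy
\[
w_j'-q_j=\psi_j(w'-q),\qquad q_j'+w_j=\psi_j(q'+w)+\psi_j'(q+w')+\psi_j''w .
\]
Thus $\sum_j\NN_1(U_j)^2\le C+C\|w\|_{L^2}^2\le C$ by Lemma~\ref{le:korn}. Apply the previous steps to each $U_j$ on its own interval. The continuations vanish at the endpoints interior to $I$, so we can extend them by zero and add them.
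\end{proof}

\subsection{A polynomial continuation}

A polynomial in $t$ acts as a differential operator in $x$ and does not enlarge supports. We therefore truncate the Taylor series.

\begin{lemma}\label{le:poly}
Let $\ell\ge\log\big(e\eta(1+|I|^{-1})\big)$. For every $U\in\VV$ there is a polynomial $t\mapsto U_t\in\VV$ of degree at most $C\ell$ with $U_1=U$ and
\[
\NN_t(U_t)\le C\,(1+|t-1|)^{C\ell}\,\NN_1(U).
\]
\end{lemma}

\begin{proof}
Let $\NN_1(U)=1$ and take the entire function of Lemma~\ref{le:gauge}. Expand
\[
\mathcal D_tU_t=\sum_jc_j(t-1)^j,\qquad w_t=\sum_jw^{(j)}(t-1)^j .
\]
Cauchy's estimate on the circle $|t-1|=j/\ell$ gives $\|c_j\|_{L^2}\le C(C\ell)^j/j!$. On the circle $|t-1|=2$, with Lemma~\ref{le:korn}, it gives $\|\sqrt\mu\,w^{(\nu)}\|_{L^2}\le Ce^{C\ell}2^{-\nu}$. This is at most $1$ for some $\nu\le C\ell$. The image under $\mathcal D_t$ of the Taylor polynomial of $U_t$ of degree $\nu$ is
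\[
\sum_{j\le\nu}c_j(t-1)^j+(t-1)^{\nu+1}\big(0,0,\sqrt\mu\,w^{(\nu)},0\big).
\]
Its norm is at most $Ce^{C\ell|t-1|}$ if $|t-1|\le1$, and at most $Ce^{C\ell}|t-1|^{\nu+1}$ otherwise. Both bounds imply the claim.
\end{proof}

\subsection{A sector without eigenvalues}

The weighted strain of the field $e^{i\zeta x_1}(iq/\zeta,w)$ is, up to unimodular factors,
\[
\mathsf D(\zeta)U:=\big(\sqrt{2\mu}\,q,\ \sqrt{2\mu}\,w',\ \sqrt\mu\,(q'/\zeta+\zeta w),\ \sqrt\lambda\,(w'-q)\big).
\]
Thus $\zeta$ is an eigenvalue when some $U\in\VV\setminus\{0\}$ satisfies
\begin{equation}\label{eq:eig}
\big(\mathsf D(\zeta)U,\ \mathsf D(\bar\zeta)\widetilde U\big)_{L^2}=0\qquad\text{for all }\widetilde U\in\VV .
\end{equation}
In this subsection all norms are $L^2$ norms.

\begin{lemma}\label{le:disc}
Let $\xi>0$, $0<R\le\xi/2$ and $\Gamma\ge1$. Suppose that every $U\in\VV$ has a holomorphic continuation $U(\zeta)\in\VV$ to the disc $|\zeta-\xi|<R$, with $U(\xi)=U$ and $\|\mathsf D(\zeta)U(\zeta)\|\le\Gamma\|\mathsf D(\xi)U\|$. Then there is no eigenvalue with $|\zeta-\xi|\le R/(8\Gamma)$.
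\end{lemma}

\begin{proof}
Fix such a $\zeta$. By Lemma~\ref{le:korn}, $\mathsf D(\zeta)$ is injective with closed range $\mathcal R(\zeta)$. Let $\Pi$ be the orthogonal projection on $\mathcal R(\xi)$. By the Schwarz lemma, every $f\in\mathcal R(\xi)$ is within $\|f\|/4$ of some $g_1\in\mathcal R(\zeta)$. Repeat with $f-\Pi g_1$ and sum the geometric series. This gives $g\in\mathcal R(\zeta)$ with
\begin{equation}\label{eq:graph}
\Pi g=f,\qquad\|g-\Pi g\|\le\tfrac13\|\Pi g\| .
\end{equation}
Hence $\Pi\mathsf D(\zeta):\VV\to\mathcal R(\xi)$ is onto. Since $\operatorname{Re}(1/\zeta)>0$, the form $(\mathsf D(\zeta)U,\mathsf D(\xi)\widetilde U)$ is coercive on $\VV$ up to compact terms. So $\Pi\mathsf D(\zeta)$ is Fredholm of index zero, and it is injective. The inequality in \eqref{eq:graph} therefore holds for every $g\in\mathcal R(\zeta)$.

The same is true for $\bar\zeta$. Given $g\in\mathcal R(\zeta)\setminus\{0\}$, choose $\tilde g\in\mathcal R(\bar\zeta)$ with $\Pi\tilde g=\Pi g$. Then $|(g,\tilde g)|\ge\frac89\|\Pi g\|^2>0$, which excludes \eqref{eq:eig}.
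\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sector}\,(i)]
The eigenvalues are symmetric under $\zeta\mapsto-\zeta$, so after a dilation we may take $\operatorname{Re}\zeta=1$. By Lemma~\ref{le:gauge} with $t=\zeta^2$, Lemma~\ref{le:disc} applies with $\xi=1$, $R=1/(2\log(e\eta))$ and $\Gamma=C$. If $\lambda\le\Lambda\mu$, use instead $U(\zeta)=(\zeta^2q,w)$, with $R=1/2$ and $\Gamma=C(1+\Lambda)^{1/2}$.
\end{proof}

\section{Preconditioning of the laminate}\label{sec:dd}

We return to full profiles $U=(\bu,w)$. Fourier transforms are taken in $x$, and $\sinc y=\sin y/y$.

\subsection{One-level DD}

For $y$ in the period, let $Q_y$ be the $a$-orthogonal projection on the fields supported in $|x-y|_\infty\le H/2$. Put $\bar Q:=H^{1-d}\int Q_y\,dy$. If $y\in\omega_i$, the range of $Q_y$ lies in $V_i$. Hence
\begin{equation}\label{eq:avg}
a(\bar Qu,u)\le\sum_{i=1}^N\|P_iu\|^2 .
\end{equation}
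The operator $\bar Q$ commutes with translations, so it acts on each Fourier mode separately.

Let $u_\xi=e^{i\xi\cdot x}U$. We call a profile $Y$ a \emph{local part} of $U$ if there is an admissible field $v$, supported in $|x|_\infty\le H/2$, with
\begin{equation}\label{eq:packet}
\hat v(\xi)=Y,\qquad \|v\|^2\le CH^{1-d}a_\xi(U).
\end{equation}
Testing with the translates of $v$ gives $|a_\xi(U,Y)|\le\|Q_yu_\xi\|\,\|v\|$ for every $y$. After squaring and integrating in $y$, this reads
\begin{equation}\label{eq:test}
|a(u_\xi,e^{i\xi\cdot x}Y)|\le C\,a(\bar Qu_\xi,u_\xi)^{1/2}\,\|u_\xi\| .
\end{equation}

\begin{lemma}[short waves]\label{le:short}
If $|\xi|\ge1/h$, then $U$ is a local part of itself.
\end{lemma}

\begin{proof}
Let $t=|\theta|^2/|\xi|^2$. Since $|\xi|T\ge T/H$, Lemma~\ref{le:poly} gives a polynomial continuation $(q_t,w_t)$ of $(q,w)$. In the original variables define
\[
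U(\theta):=\big(i(\theta\,q_t+\theta^\perp s)/|\xi|^2,\ t\,w_t\big).
\]
This is a polynomial in $\theta$ of degree at most $C\ell$, and $U(\xi)=U$. At frequency $\theta$ it corresponds to the triple $t\,(q_t,s,w_t)$. If $\lambda\equiv0$, take instead $U(\theta):=(i(\theta q+\theta^\perp s)/|\xi|^2,w)$ and use \eqref{eq:comp}. In both cases
\[
a_\theta(U(\theta))\le C\big(1+|\theta-\xi|_\infty/|\xi|\big)^{2J}a_\xi(U)
\]
for an integer $J\le C\ell$, which we take larger than the degree plus two.

Consider the product $\kappa(y):=\prod_{j=1}^J\sinc(eJy/j)$. It is the Fourier transform of a function supported in an interval of half-length $eJ(1+\log J)$. For $|y|\le1$, its first $\lfloor J|y|\rfloor$ factors are at most $1/e$ in modulus. For $|y|\ge1$, all its factors are at most $1/(e|y|)$. Hence $|\kappa(y)|\le e\,(1+|y|)^{-J}$. Define
\[
\hat v(\theta):=U(\theta)\prod_{j=1}^{d-1}\kappa\Big(\frac{\theta_j-\xi_j}{|\xi|}\Big)\,\sinc\frac{H(\theta_j-\xi_j)}4 .
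\]
Plancherel's formula gives \eqref{eq:packet}. The field $v$ is supported in
\[
|x|_\infty\le H/4+eJ(1+\log J)H/K,
\]
and this is at most $H/2$ when $C_0$ is large.
\end{proof}

\begin{lemma}[bubbles]\label{le:bubble}
If $|\xi|<1/h$, then $U$ has a local part $Y$ such that $a_\xi(Y)\le Ca_\xi(U)$ and $U-Y$ is piecewise cubic on the mesh in $z$.
\end{lemma}

\begin{proof}
We work on one interval of the mesh, where $\mu$ and $\lambda$ are constant. Norms are $L^2$ norms on it, and $\Pi_k$ is the $L^2$ projection on polynomials of degree $k$. Let $\gamma=\bu'+i\xi w$ be the shear strain and $g=i\xi\cdot\bu+w'$ the divergence. Define $Y=(\bb,\beta)$, vanishing at the left end, by
\[
\bb'=(1-\Pi_1)\bu',\qquad \beta'=(1-\Pi_0)g-i\xi\cdot\bb .
\]
Then $\bb$ has mean zero, $Y$ vanishes at the right end too, and $U-Y$ is cubic. Since $|\xi|h<1$,
\[
\|\bb'\|\le\|\gamma\|+\|w'\|,\qquad\|\beta'\|\le\|g\|+\|\bb'\| .
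\]
The profile $Y(\theta):=\big(\bb,\ \beta-i(\theta-\xi)\cdot\int^z\bb\big)$ also vanishes at both ends. Its divergence at frequency $\theta$ is $(1-\Pi_0)g$ for every $\theta$. We apply Poincar\'e's inequality and sum over the intervals to get
\[
a_\theta(Y(\theta))\le C(1+h|\theta-\xi|)^4a_\xi(U).
\]
Now take $\hat v(\theta):=Y(\theta)\prod_j\sinc^4\big(H(\theta_j-\xi_j)/8\big)$.
\end{proof}

\subsection{Two-level DD}

It remains to approximate long waves with piecewise cubic profiles.

\begin{lemma}\label{le:spline}
Let $u\in V$ be piecewise cubic in $z$, with frequencies in $|\xi|<1/h$. There is $u_0\in V_0$ with $\|u-u_0\|\le Ce^{\ell}5^{-p}\|u\|$.
\end{lemma}

\begin{proof}
The mode $\xi=0$ belongs to $V_0$. Consider a mode $e^{i\xi\cdot x}U$ with $\xi\ne0$. The Fourier transform of the uniform B-spline of degree $p$ shows that
\[
f(x):=\sum_{k\in\Z^{d-1}}f_k\,e^{i\theta_k\cdot x},\qquad \theta_k:=\xi+\frac{2\pi k}h,\qquad f_k:=\prod_{j:\,k_j\ne0}\Big(\frac{\xi_j}{\xi_j+2\pi k_j/h}\Big)^{p+1},
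\]
is a periodic spline of degree $p$ and class $C^{p-1}$. Put
\[
u_0:=|\xi|^{-2}\big(q\,\nabla f+s\,\nabla^\perp f,\ -w\,\Delta f\big).
\]
Its divergence is $|\xi|^{-2}(q-w')\Delta f$, so $u_0\in V_0$. Its mode $k=0$ is the given one. Its other modes correspond to the triples $f_k\,t\,(q,s,w)$, with $t=|\theta_k|^2/|\xi|^2\ge1$.

For $k\ne0$ we have $|\theta_k|\ge1/H$, hence $(|\xi|T)^{-1}\le\sqrt t\,H/T$. In normalized variables, \eqref{eq:E} and Lemma~\ref{le:korn} give
\[
t^2E_t(q,s,w)\le Ct^2E_1(q,s,w)+Ct^3\eta\|w\|_{L^2}^2\le Ce^{2\ell}t^4E_1(q,s,w).
\]
If $\lambda\equiv0$, we replace the last component of $u_0$ by $wf$, and \eqref{eq:comp} gives the same bound.

Let $y_k:=h|\xi|/(5|k|_\infty)\le1/(5|k|_\infty)$. Then $|f_k|\le y_k^{p+1}$ and $t\le Cy_k^{-2}$. The relative energy of the error is thus at most
\[
Ce^{2\ell}\sum_{k\ne0}y_k^{2p-6}\le Ce^{2\ell}5^{-2p}.
\]
Different frequencies $\xi$ produce disjoint sets of $\theta_k$, so their errors are orthogonal.
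\end{proof}

\section{Recap}\label{sec:recap}

\subsection{The condition number}

\begin{proof}[Proof of Theorem~\ref{th:schwarz}]
The spline space has dimension $3L/h$ in each variable $x_j$, and at most $3(n+T/h)+1$ in $z$. This gives the bound on $\dim V_0$. The upper spectral bound follows from $\|P_0u\|\le\|u\|$ and $\|P_iu\|\le\|u\|_{\Omega_i}$.

For the lower bound write $u=u^{(1)}+u^{(2)}$, where $u^{(1)}$ collects the local parts given by Lemmas~\ref{le:short} and~\ref{le:bubble}. Both terms have norm at most $C\|u\|$. Summing \eqref{eq:test} over the frequencies and using \eqref{eq:avg},
\[
|a(u,u^{(1)})|\le C\Big(\sum_{i=1}^N\|P_iu\|^2\Big)^{1/2}\|u\| .
\]
Lemma~\ref{le:spline} applies to $u^{(2)}$. For $C_0$ large it gives $u_0\in V_0$ with $\|u^{(2)}-u_0\|\le\frac12\|u\|$. Hence
\[
|a(u,u^{(2)})|\le C\|P_0u\|\,\|u\|+\tfrac12\|u\|^2 .
\]
Adding the two inequalities ends the proof.
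\end{proof}

\begin{remark}
Only Lemma~\ref{le:bubble} uses piecewise constant coefficients. For measurable $\mu$ and $\lambda$, the same spectral bounds hold if the coarse space consists of all admissible fields that are splines in $x$, with no restriction in $z$.
\end{remark}

\subsection{The local approximation spaces}

\begin{proof}[Proof of Theorem~\ref{th:local}]
We extend $u$ to a periodic field, and then remove the cost of the extension by iterating the one-level method.

\paragraph{Extension.}
Let $\alpha=D/T+T/D$. If both faces are free, we subtract from $u$ its $L^2$ projection on the rigid motions. Take a smooth cutoff $\chi(x)$, equal to $1$ on the cube of side $2D$ and supported in the cube of side $3D$. Let $\mathcal O$ be the part of the column between these cubes. It has at most two components.

Suppose first that $\nabla\chi\cdot\bu$ has mean zero on each component. On a bounded Lipschitz domain, the divergence has a bounded right inverse from mean-zero $L^2$ functions to $H^1_0$, see \cite[Ch.~III]{Gal}. We obtain $v\in H^1_0(\mathcal O)^d$ with $\dv v=\nabla\chi\cdot\bu$. The field $\tilde u:=\chi u-v$ satisfies $\dv\tilde u=\chi\dv u$.

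By dilation to a reference domain, the norm of this right inverse and Korn's constant on $\omega^*\times(0,T)$ are at most $C\alpha^C$. Thus $\tilde u$ belongs to the periodic space $V$ with $L=4D$, and
\[
\|\tilde u\|\le C\sqrt\eta\,\alpha^C\|u\|_{\omega^*}\le e^{C\ell_*}\|u\|_{\omega^*}.
\]
The mean-zero conditions define a subspace of codimension at most two among the fields in equilibrium. We include its orthogonal complement for the energy in $W$.

\paragraph{Iteration.}
Let $j\ge1$, $H=D/(6j)$ and $\mathcal P:=3^{1-d}\sum_{i\ge1}P_i$, so that $0\le\mathcal P\le1$. By Theorem~\ref{th:schwarz} and the min-max principle, the spectral subspace $W_1$ of $\mathcal P$ for some interval $[0,c)$ has dimension at most $\dim V_0$. The field $(1-\mathcal P)^j\tilde u$ lies within $(1-c)^j\|\tilde u\|$ of $W_1$.

Since $\tilde u$ is in equilibrium in the cube of side $2D$, the field $\mathcal P\tilde u$ vanishes in the cube of side $2D-6H$. Each further application of $\mathcal P$ reduces this side by at most $6H$. Hence $(1-\mathcal P)^j\tilde u=u$ on $\omega\times(0,T)$.

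We take $j=\lceil C(\ell_*+\log(1/\delta))\rceil$ and add $W_1$ to $W$. Since $jK\le CJ_*$, the bound on $\dim V_0$ gives the stated dimension.
\end{proof}

\section{Extremal laminates}\label{sec:tests}

\subsection{A laminate with a slowly decaying wave}

The construction repeats a cell of three incompressible layers. A thin stiff \emph{sheet} prevents stretching on one side of a \emph{core}, and a thin soft \emph{film} lets the other side slide. Across a core of thickness $b$, the normal displacement is multiplied by about $1-\zeta^2b^2/2$. We grade the moduli so as to balance this factor at $\zeta=1$.

\begin{proof}[Proof of Theorem~\ref{th:sector}\,(ii)]
Let $\lambda\equiv\infty$ and $t=\zeta^2$. Equation \eqref{eq:eig} is equivalent to the system
\begin{equation}\label{eq:ode}
w'=q,\qquad q'=-tw+M/\mu,\qquad M'=4t\mu q+F,\qquad F'=-tM
\end{equation}
for a continuous state $(w,q,M,F)$. The boundary conditions are $w=q=0$ on a clamped face and $M=F=0$ on a free face.

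Let $S$ be a large integer, $b=1/S$ and $\delta=S^{-4}$. We stack $S^3$ cells. For $0\le j<S^3$ put $\mu_j=e^{jb^2}$. Cell $j$ consists of the following layers, in this order:
\[
\begin{array}{l|ccc}
&\text{sheet}&\text{core}&\text{film}\\\hline
\text{thickness}&\delta&b&\delta\\
\text{shear modulus}&\delta^{-2}\mu_j&\mu_j&\delta^2\mu_j
\end{array}
\]
We omit the first sheet if the faces are clamped, and the last film if they are free. The contrast is at most $e^SS^{16}$.

In cell $j$ we multiply $(w,q)$ by $\mu_j^{1/2}$ and $(M,F)$ by $\mu_j^{-1/2}$. This removes $\mu_j$ from \eqref{eq:ode}. In exchange, the two pairs are multiplied by $e^{b^2/2}$ and $e^{-b^2/2}$ on passing to the next cell. We look for $t=1+2b\sigma$ with $|\sigma|\le4$.

\paragraph{Sheets and films.}
Let $\mathcal G$ be the matrix of \eqref{eq:ode} for $\mu=1$. In a layer of modulus $\mu$ and thickness $\delta$, the vector $(w,q,M/\mu,F/\mu)$ is multiplied by $e^{\delta\mathcal G}$. The matrix $\mathcal G$ is tridiagonal with zero diagonal. Hence the $(k,l)$ entry of $e^{\delta\mathcal G}$ is $O(\delta^{|k-l|})$, the diagonal entries are $1+O(\delta^2)$, and the entries $(3,2)$ and $(2,3)$ are $4t\delta+O(\delta^3)$ and $\delta+O(\delta^3)$.

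Denote the two sides of the layer by $-$ and $+$. In the next three displays, $O(\delta^k)$ is a linear form in the two states, with coefficients holomorphic in $\sigma$ and bounded by $C\delta^k$. For a sheet we find, with a bounded holomorphic coefficient $\vartheta$,
\begin{gather*}
w_+-w_-=O(\delta),\qquad q_+-q_-=O(\delta),\\
M_+=4t\delta^{-1}q_-+O(1),\qquad F_+-F_-=\vartheta\,q_-+O(\delta).
\end{gather*}
We multiply the third equation by $\delta/(4t)$ and substitute it in the others. The four equations become equivalent to
\begin{equation}\label{eq:sheet}
q_-=O(\delta),\quad q_+=O(\delta),\quad w_+-w_-=O(\delta),\quad F_+-F_-=O(\delta).
\end{equation}
For a film, the same computation starts from $q_+=\delta^{-1}M_-+O(1)$ and gives
\begin{equation}\label{eq:film}
M_-=O(\delta),\quad M_+=O(\delta),\quad w_+-w_-=O(\delta),\quad F_+-F_-=O(\delta).
\end{equation}
The \emph{ideal} equations are \eqref{eq:sheet} and \eqref{eq:film} with zero right-hand sides.

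\paragraph{Cores.}
In a core $(0,b)$ the ideal equations impose $q(0)=0$ and $M(b)=0$. Since $(e^{b\mathcal G})_{33}=1+O(b^2)$, the values $w_0,F_0$ at $0$ then determine the solution. Successive integration of \eqref{eq:ode} gives, for bounded $w_0,F_0$,
\begin{align*}
M(z)&=F_0(z-b)+2t^2w_0(b^2-z^2)+O(b^3),\\
w(b)&=(1-tb^2/2)\,w_0-\tfrac13b^3F_0+O(b^4),\\
F(b)&=(1+tb^2/2)\,F_0-\tfrac43t^3b^3w_0+O(b^4).
\end{align*}
After including the factors $e^{\pm b^2/2}$, the ideal transfer matrix of $(w,F)$ over one cell is
\[
\mathrm{Id}-b^3X(\sigma)+O(b^4),\qquad X(\sigma):=\begin{pmatrix}\sigma&1/3\\4/3&-\sigma\end{pmatrix}.
\]
Its first $S^3$ powers are bounded. The last of them tends to $e^{-X(\sigma)}$ as $S\to\infty$, uniformly in $\sigma$.

\paragraph{Shooting.}
For clamped faces we impose $w=q=0$ and $F=1$ at the bottom, and $q=0$ at the top. We let $f_S(\sigma)$ be the value of $w$ at the top. For free faces we impose $M=F=0$ and $w=1$ at the bottom, and $M=0$ at the top. We then let $f_S(\sigma)$ be the value of $F$ at the top. In both cases we have a square linear system for the states at all interfaces, and a zero of $f_S$ gives an eigenvalue.

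The ideal system, with any right-hand side, is solved by forward recursion on $(w,F)$. Its inverse therefore has norm at most $CS^3$ for the maximum norm, and its solution for the above data is bounded. The exact system differs from it by a matrix of norm at most $C\delta$. Since $S^3\delta\to0$, the exact system is uniquely solvable for large $S$, and the two solutions differ by $O(1/S)$.

Thus $f_S$ is holomorphic and converges uniformly to an off-diagonal entry of $e^{-X(\sigma)}$. As $X^2=(\sigma^2+4/9)\,\mathrm{Id}$, this entry is a nonzero multiple of
\[
\frac{\sinh\sqrt{\sigma^2+4/9}}{\sqrt{\sigma^2+4/9}} .
\]
It vanishes at $\sigma_0=i\sqrt{\pi^2+4/9}$, and $|\sigma_0|<4$. By Hurwitz's theorem there is an eigenvalue
\[
\boxed{\ \zeta=1+\frac{i\sqrt{\pi^2+4/9}+o(1)}{S}\ }.
\]
We take $S=\lfloor\frac12\log\eta\rfloor$ and divide $\mu$ by its minimum.
\end{proof}

\subsection{Short waves that the local solves miss}

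By Lemma~\ref{le:short}, the one-level method is uniformly effective on waves with $|\xi|H\ge K$, and $K\le C\ell\log\ell$. This threshold is sharp up to the factor $\log\ell$.

\begin{proposition}\label{pr:slow}
Let $\eta$ be large and let $\xi\in(2\pi/L)\mathbb N$ satisfy $\xi H\ge1$. Divide the thicknesses of the laminate of Theorem~\ref{th:sector}\,(ii) by $\xi$. Then some nonzero $u=e^{i\xi x_1}U(z)\in V$ satisfies
\[
\sum_{i=1}^N\|P_iu\|^2\le C\Big(\frac{\xi H}{\log\eta}\Big)^2\|u\|^2 .
\]
\end{proposition}

\begin{proof}
Let $\gamma$ be the infimum of $\sum_{i\ge1}\|P_iu\|^2/\|u\|^2$ over plane strain fields of this frequency. We may assume that $\gamma>0$ and that $\Omega_1$ is centred at the origin. Write $a_\xi$ for $a_{\xi e_1}$.

Let $\mathcal TU$ be the plane strain part of $H^{1-d}\widehat{P_1u}(\xi e_1)$. The operator $\mathcal T$ is self-adjoint for $a_\xi$. All the $\|P_iu\|$ are equal, so $\mathcal T\ge\gamma$. Given a plane strain profile $Y$, take $U=\mathcal T^{-1}Y$ and $v=H^{1-d}P_1u$. Then
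\[
\|v\|^2=H^{1-d}a_\xi(Y,U)\le H^{1-d}\gamma^{-1}a_\xi(Y).
\]
The plane strain part of $\hat v(\zeta e_1)$ is a holomorphic continuation of $Y$. For $|\zeta-\xi|<1/(2H)$, the Cauchy--Schwarz inequality bounds its weighted strain by $CH^{(d-1)/2}\|v\|$. Lemma~\ref{le:disc} then excludes eigenvalues within $c\sqrt\gamma/H$ of $\xi$. There is one within $C\xi/\log\eta$, which gives the bound on $\gamma$.
\end{proof}

\subsection{Dependence on the number of layers}

As for diffusion problems \cite{GE}, every stiff layer needs its own coarse vectors.

\begin{proposition}\label{pr:n}
Let $d=3$, $0<\delta<1$ and $L\ge CH/\delta$. Take $n\ge4$ layers of equal thickness, with any $\lambda$, and with $\mu$ alternately equal to $1$ and $\eta\ge\delta^{-4}(1+nH/T)^2$. With any coarse space of dimension less than $c\,\delta^2nN$, the two-level additive Schwarz operator has condition number at least $c\,\delta^{-2}$.
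\end{proposition}

\begin{proof}
For each stiff layer that does not touch a face, let $\chi_j(z)$ equal $1$ on it and decrease linearly to $0$ across the two adjacent layers. Consider the fields
\[
u=\Big(\sum_j\chi_j(z)\nabla^\perp f_j(x),\ 0\Big),
\]
where the $f_j$ have frequencies in $\delta/(2H)\le|\xi|\le\delta/H$. They are divergence free and form a space of dimension at least $c\,\delta^2nN$. By the choice of $\eta$, their energy in the soft layers is at most $C\delta^2\|u\|^2$.

For $v\in V_i$ with in-plane part $\mathbf v$, the stiff layers contribute $-\eta\int\Delta_x\bu\cdot\bar{\mathbf v}$ to $a(u,v)$. On each plane $z=\text{const}$, Korn's first inequality bounds the $L^2$ norm of $\mathbf v$ by $CH$ times that of its in-plane strain. Summing over $i$ gives $\sum_{i\ge1}\|P_iu\|^2\le C\delta^2\|u\|^2$. Some nonzero $u$ of this form is orthogonal to the coarse space, while the Schwarz operator has norm at least $1$.
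\end{proof}

\section{Conclusion and outlook}

For flat isotropic laminates and subdomains that cross the thickness, the size of the coarse space can be bounded in advance. It is linear in the number of layers and polylogarithmic in the contrast, uniformly in the individual thicknesses and in the bulk moduli. The shear block alone needs no logarithm. With the constraint, the smallest possible angle between a Papkovich--Fadle eigenvalue and the real axis is of exact order $1/\log\eta$.

Several questions remain. Our estimates concern the continuous problem, and they do not count the eigenvectors selected by the particular eigenvalue problems of \cite{NT}. Theorem~\ref{th:local} does not cover subdomains that touch a lateral boundary, and curved layers are not treated. Proposition~\ref{pr:slow} shows that wavelengths down to about $H/\log\eta$ can be slow, but it does not exclude an adaptive coarse space with $O(n+T/H)$ vectors per subdomain. Finally, our extremal laminate uses many different moduli, and we do not know whether the logarithm can occur with only two materials.

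\end{document}
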